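\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathcal P}}

\title{\LARGE\bf Reanchored Hegselmann-Krause Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a {\em reanchored Hegselmann-Krause (HK) system}, each agent picks at every step an inertia and a {\em topic}, an orthogonal projection from a given family, and moves toward the mass center of its neighbors along that topic only. The model contains the inertial and anchored systems of Chazelle and Wang and obeys the same energy bound. We prove that convergence is guaranteed if and only if the projections commute: given any two that do not, suitably chosen inertias carry a group of six agents to infinity. We determine how fast an escape can be, and show that with finitely many topics it requires the network to switch infinitely often. A related construction gives an ordinary inertial system in the plane whose kinetic $s$-energy is infinite for every $0<s<2$.
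\end{abstract}

\section{Introduction}

The agents of the Hegselmann-Krause model~\cite{HK} are points of $\R^d$ that repeatedly jump to the average of the points within unit distance. Chazelle and Wang~\cite{CW} studied two ways of making them less compliant. In an {\em inertial} system, an agent covers only a fraction of the way, and this fraction may be reset at every step. In an {\em anchored} system, a fixed set of coordinates never moves. What happens if the anchoring may be reset as well? This describes a group whose members choose their company on the basis of their whole outlook but discuss one topic at a time. Two agents can only attract each other, the network is symmetric, and the energy bound of~\cite{CW} remains valid, so one expects the group to come to rest. We show that this is guaranteed exactly when the topics commute. Otherwise a small group, with no outside influence, can be led arbitrarily far from every opinion that its members initially held.

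Inertial systems have also been studied under the name of mixed {\em HK} dynamics, with convergence established under restrictions on the inertias~\cite{Li}. Nonconvergent {\em HK} systems were found only recently, by Etesami and Touri~\cite{ET} for unequal confidence radii and by Proskurnikov and Zabarianska~\cite{PZ} for closed-minded agents under non-Euclidean norms. Their examples are periodic, so they have infinite kinetic energy and stay in the initial convex hull. Ours has a single Euclidean radius and finite kinetic 2-energy, and it is unbounded. Multi-topic versions of bounded confidence appear in~\cite{DV,LLC}, and coupled or non-orthogonal topics appear in other opinion models~\cite{BLSS,PPTF}. We know of no earlier work on the question treated here. There is a loose parallel with McKelvey's theorem on agenda control in multidimensional voting~\cite{McK}, though the mechanisms are unrelated.

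\subsection{Reanchored {\em HK} systems}

Fix a nonempty set $\PP$ of orthogonal projections of $\R^d$, called {\em topics}. At time $t=0,1,\ldots$, agent $i\in\{1,\ldots,n\}$ is at $x_i(t)\in\R^d$. Its set of {\em neighbors} is $N_i=\{j:\|x_i(t)-x_j(t)\|\le1\}$, where the norm is Euclidean, and their mass center is denoted by $m_i(t)$. The neighbor relation defines the communication network $G_t$. A {\em reanchored HK system over $\PP$} is any orbit of
\begin{equation}\label{rule}
x_i(t+1)=x_i(t)+\lambda_i(t)\,P_i(t)\bigl(m_i(t)-x_i(t)\bigr),
\end{equation}
where the {\em inertias} $\lambda_i(t)\in[0,1]$ and the topics $P_i(t)\in\PP$ are arbitrary. Inertial systems are the case $\PP=\{I\}$. Anchored systems, after rescaling, are the case of a single coordinate projection with all inertias equal to~1.

\begin{theorem}\label{dichotomy}
If the members of $\PP$ commute, then every reanchored HK system over $\PP$ converges. If two members of $\PP$ do not commute, then there is a six-agent system over $\PP$ in which every agent goes to infinity.
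\end{theorem}

The first half is the easy one. The second holds for any two lines that are neither equal nor perpendicular, and the number of agents does not depend on the angle. The escape needs neither a clever agenda nor a finely tuned starting point, and we can say exactly how fast it can be.

\begin{theorem}\label{escape}
Let $P,Q$ be noncommuting orthogonal projections of $\R^d$. There exist a plane $\Pi\subseteq\R^d$, a unit vector $e\in\Pi$, and a nonempty open subset $\Omega$ of $\Pi^6$ with the following property. Let $f\ge1$ be nondecreasing and such that
\begin{equation}\label{test}
\sum_{t\ge1}\bigl(f(t)/t\bigr)^2<\infty .
\end{equation}
Suppose that six agents start in $\Omega$ and all use topic $P$ at even times and $Q$ at odd times. Then the inertias can be chosen so that the diameter of the group stays below $2$ and $e^Tx_i(t)\ge f(t)$ for every $i$ and all large $t$.

Conversely, if $f\ge 1$ and some agent of any reanchored system satisfies $\|x_i(t)\|\ge f(t)$ for all large $t$, then~\eqref{test} holds.
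\end{theorem}

For example, the group can outrun $\sqrt t/\log t$ but cannot stay ahead of $\sqrt{t/\log t}$. The inertias we use depend on the initial configuration, and many of them are zero or arbitrarily small. We do not know whether an escape with finitely many topics is possible when all inertias lie in $\{0,1\}$.

\subsection{The kinetic energy}

The {\em kinetic $s$-energy}~\cite{C11} of a system is
$$K(s)=\sum_{t\ge0}\sum_{i=1}^n\|x_i(t+1)-x_i(t)\|^s.$$
Since a projected move can leave the convex hull of the agents, one might suspect that the escape is a purely linear effect. It is not: bounded confidence is essential.

\begin{theorem}\label{fixed}
If $\PP$ is finite and the network $G_t$ is eventually constant, then $K(1)<\infty$, and in particular the system converges.
\end{theorem}

The engine of our construction is an edge that is switched on and off at a cost of order $\delta^2$, while each switch enables a motion of order $\delta$. The same idea tells us something about the original inertial model. The central estimate of~\cite{CW} is $K(2)\le n^2/4$. It is natural to ask for a smaller exponent, especially as finiteness of $K(1)$ is a known route to convergence~\cite{CFN}. Outside dimension one, there is none.

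\begin{theorem}\label{exponent}
There is an inertial HK system of $14$ agents in the plane such that $K(s)=\infty$ for every $0<s<2$.
\end{theorem}

This system converges, by Theorem~\ref{dichotomy}, yet one of its agents travels an infinite distance.

\section{Commuting Topics}

Our goal here is the first half of Theorem~\ref{dichotomy}. We begin with an energy bound that is valid for any $\PP$.

\subsection{The energy bound}

We write $p_i=P_i(m_i-x_i)$, so that the displacement of agent $i$ is $\Delta_i=\lambda_ip_i$. For an undirected graph $G$ on the agents, put
$$\Phi_G(x)=\sum_{\{i,j\}\in G}\|x_i-x_j\|^2.$$
The next lemma adapts the computation of~\cite{CW,Li}. Its Lyapunov function goes back to~\cite{RMF}.

\begin{lemma}\label{energy}
Let $\Delta$ be a step of~\eqref{rule} in which the neighbor sets are taken from an arbitrary undirected graph $G$ with self-loops. Then
\begin{equation}\label{descent}
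\Phi_G(x)-\Phi_G(x+\Delta)\ge2\sum_i\|\Delta_i\|\,\|p_i\|.
\end{equation}
Consequently, every reanchored system satisfies
\begin{equation}\label{total}
K(2)\le\sum_{t\ge0}\sum_i\|\Delta_i(t)\|\,\|p_i(t)\|\le n^2/4.
\end{equation}
\end{lemma}

\proof
We have $(m_i-x_i)^T\Delta_i=\|\Delta_i\|\|p_i\|\ge\|\Delta_i\|^2$. Hence
\begin{align*}
\Phi_G(x)-\Phi_G(x+\Delta)
&=2\sum_i|N_i|\,\|\Delta_i\|\|p_i\|-\sum_{\{i,j\}\in G}\|\Delta_i-\Delta_j\|^2\\
&\ge2\sum_i|N_i|\,\|\Delta_i\|\|p_i\|-2\sum_i(|N_i|-1)\|\Delta_i\|^2,
\end{align*}
which gives~\eqref{descent}. Now let $W(x)=\sum_{i<j}\min\{\|x_i-x_j\|^2,1\}$. For any $x$, the value $W(x)$ is at most $\Phi_{G_t}(x)$ plus the number of nonedges of $G_t$, with equality at $x=x(t)$. So $W$ drops at time $t$ by at least the right-hand side of~\eqref{descent}. As $0\le W\le n^2/2$, we obtain~\eqref{total}.
\proofend

\subsection{Convergence along a common eigenvector}

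Commuting orthogonal projections have a common orthonormal eigenbasis, so the following lemma is all we need. Its proof is a quasi-Fej\'er argument (see~\cite{Com}) in the maximum norm.

\begin{lemma}\label{eigen}
If a unit vector $v$ is an eigenvector of every topic, then $v^Tx_i(t)$ converges for each $i$.
\end{lemma}

\proof
Put $\xi_i=v^Tx_i$. If $P_iv=0$, then $\xi_i$ does not change. Otherwise $P_iv=v$, and $\xi_i$ moves by the fraction $\lambda_i$ toward the mean of $\xi$ over $N_i$. The sequence $\xi(t)\in\R^n$ is therefore bounded. Let $z$ be an accumulation point and let $\rho(t)=\max_i|\xi_i(t)-z_i|$. Write $\bar z_N$ for the mean of $z$ over a nonempty set $N$ of agents, and choose $\gamma>0$ below all the nonzero numbers $|\bar z_N-z_i|$.

Suppose that $\rho(t)\le\gamma/4$, and consider an agent with $P_iv=v$. If $\bar z_{N_i}=z_i$, then $\xi_i(t+1)-z_i$ is a convex combination of the numbers $\xi_j(t)-z_j$, so it is at most $\rho(t)$ in absolute value. If not, then $\|p_i\|\ge|v^T(m_i-x_i)|\ge\gamma/2$, and so $\|\Delta_i\|\le(2/\gamma)\|\Delta_i\|\|p_i\|$. In all cases,
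$$\rho(t+1)\le\rho(t)+\frac2\gamma\sum_i\|\Delta_i(t)\|\,\|p_i(t)\|.$$
The added terms are summable by~\eqref{total}. Given $0<\eps<\gamma/8$, pick a time at which $\rho\le\eps$ and the remaining added terms sum to at most $\eps$. By induction, $\rho\le2\eps$ from then on.
\proofend

\section{Noncommuting Topics}

We now prove Theorem~\ref{escape}. Taking $f(t)=t^{1/3}$ then gives the second half of Theorem~\ref{dichotomy}.

\subsection{The crawler}

We first pass to a plane, as in the classical theory of two projections~\cite{Hal}. The symmetric map $PQP$ has a unit eigenvector $e$ in the range of $P$ with eigenvalue $c^2$, for some $0<c<1$. Indeed, each eigenvector $v$ in that range has eigenvalue $\|Qv\|^2/\|v\|^2$. If all of these were 0 or 1, then $Q$ would preserve the range of $P$ and hence commute with $P$. Put $w=Qe/c$. Then
$$Pe=e,\qquad Pw=ce,\qquad Qe=cw,\qquad Qw=w.$$
On the plane $\Pi$ spanned by the unit vectors $e$ and $w$, the topics thus act as the orthogonal projections onto $e$ and $w$. We choose orthonormal coordinates in $\Pi$ such that
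$$e=(1,0),\qquad w=(c,\sigma),\qquad \sigma=\sqrt{1-c^2}>0,$$
and we write $x_i=(\xi_i,h_i)$ for the {\em abscissa} and {\em height} of agent $i$. In this section, the constants in $O(\cdot)$ depend only on $c$.

Agent $i$ can {\em slide} by $\tau e$ for any $\tau$ between 0 and $e^T(m_i-x_i)$. It can {\em slant} by $\tau w$ for any $\tau$ between 0 and $w^T(m_i-x_i)$. A move is {\em full} if its inertia is~1. Agents not mentioned in a step have inertia~0.

The six agents stand almost on a vertical line. Four of them, $B,C,D,E$, form the {\em body}, at heights near $0.9,\,0.3,\,0,\,0$. The other two, $A$ and $A'$, form the {\em tail}, at height near $1.9$ and slightly to the left. The {\em sag} is
$$y=\tfrac13(h_B+h_D+h_E)-h_C,$$
and the {\em gap} of a tail agent is its height minus $h_B+1$. Set
$$\beta=\frac{c\sigma}{40},\qquad\kappa=\frac{10}{c\sigma}.$$
A configuration is {\em $\delta$-ready at $X$} if it satisfies the following conditions.
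\begin{itemize}
\item[(a)] The four agents of the body have abscissa $X$, and $0\le y\le\beta\delta$.
\item[(b)] $X-1.2\,\delta\le\xi_A\le X-\delta$, and $x_{A'}=x_A+\eta e$ with $\kappa\delta^2\le\eta\le2\kappa\delta^2$.
\item[(c)] The common gap of $A$ and $A'$ lies in $[-30\delta^2,-4\delta^2]$.
\end{itemize}

Here is the idea. The tail pulls $B$ to the left, which lets $C$ slant downward. We then cut the tail loose and straighten the body against $D$ and $E$. When $C$ slants back up, it overshoots to the right and takes the body along by a distance of order $\delta$. Cutting and restoring the link to the tail only requires $B$ and the tail to descend by $O(\delta^2)$. A sequence of strides with $\sum\delta_k=\infty$ and $\sum\delta_k^2$ small therefore goes infinitely far while barely deforming the group. Gaining ground by a cycle of noncommuting strokes is a familiar principle of locomotion~\cite{Pur}. The difficulty here is to sustain the cycle with attraction alone and a finite supply of energy.

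\subsection{One stride}

\begin{lemma}\label{stride}
There exist $0<\delta_0<1/200$ and an integer $T\ge 2$, depending only on $c$, such that the following holds for $0<\delta\le\delta_0$. Take a configuration that is $\delta$-ready at $X$, with $h_B,h_D,h_E$ within $0.01$ of $0.9,0,0$. In $T$ steps, with the topics alternating as $P,Q,\ldots,P,Q$, it can be brought to a configuration that is $\delta'$-ready at $X'$ for every $\delta'\in[0.9\,\delta,\delta]$, where
$$X'\ge X+c^2\delta/500.$$
During these steps, $D$ and $E$ keep their heights, $B$ descends by at most $31\delta^2$, all abscissas stay in $[X-1.2\,\delta,X+0.8\,\delta]$, and the diameter stays below~$2$.
\end{lemma}

\proof
We may assume that $X=0$. Fix an integer $M$ such that
$$(1-3\sigma^2/4)^M\le1/3,\qquad 2^{-M}\le c^2/1000.$$
The moves listed below keep the abscissas in $[-1.2\,\delta,0.8\,\delta]$, the sag in $O(\delta)$, and the gaps in $O(\delta^2)$. For $\delta_0$ small enough, the diameter is therefore below 2, the body is a clique, $A$ and $A'$ are neighbors, and the only other possible edges join the tail to $B$. A tail agent with positive gap is not a neighbor of $B$. One with gap at most $-4\delta^2$ is a neighbor, because $(1-4\delta^2)^2+(2\delta)^2<1$. In particular, both edges are present at the start.

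\medskip\noindent
{\em 1. The tail catches up.} Both tail agents slide right by the same amount, at most $0.2\,\delta$, so that $\xi_A=-\delta$. This is allowed because $e^T(m_i-x_i)\ge(\delta-2\eta)/3$ for each of them.

\medskip\noindent
{\em 2. The body bends.} Since $e^T(m_B-x_B)=(\eta-2\delta)/6\le-\delta/4$, agent $B$ can slide to abscissa $-\delta/4$, and does so.

\medskip\noindent
{\em 3. Agent $C$ sinks.} Now $m_C-x_C=(-\delta/16,\,3y/4)$, so
$$w^T(m_C-x_C)\le-\frac{c\delta}{16}+\frac{3\sigma\beta\delta}{4}\le-\frac{7c\delta}{160}.$$
Agent $C$ slants down until $y=\beta\delta$. This is allowed because the move has length at most $\beta\delta/\sigma=4c\delta/160$.

\medskip\noindent
{\em 4. The tail is released.} All six agents are neighbors of $B$. Since the gaps are negative and $y\ge0$, the vertical component of $m_B-x_B$ is at most
$$\tfrac16\bigl(2+\tfrac43(h_D+h_E)-\tfrac83h_B\bigr)<-\tfrac1{20}.$$
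The horizontal component is $O(\delta)$. So $B$ can slant down until the gap equals $\delta^2$, a descent of at most $31\delta^2$. The tail is now disconnected from the body. We have $y=\beta\delta-O(\delta^2)$, $\xi_D=\xi_E=0$, and $-\delta\le\xi_B+\xi_C\le0$.

\medskip\noindent
{\em 5. The body straightens.} Agents $B$ and $C$ make $M$ simultaneous full slides, each of which halves $\xi_B+\xi_C$. Then all four agents of the body make a full slide. They end up with a common abscissa in $[-2^{-M}\delta,0]$, and the sag is unchanged.

\medskip\noindent
{\em 6. The body advances.} We repeat the following $M$ times: $C$ makes a full slant, and then the whole body makes a full slide. Before each slant, the body has a common abscissa, so $m_C-x_C=(0,3y/4)$ and $C$ moves by $(3\sigma y/4)w$. This multiplies the sag by $1-3\sigma^2/4$. It also moves $C$ to the right by $c/\sigma$ times the decrease in the sag, and the slide shares this gain equally among the four agents.

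At the end, $0\le y\le\beta\delta/3$, and the total decrease in the sag lies between $\beta\delta/2$ and $\beta\delta$. Since $c\beta/4\sigma=c^2/160$, the final abscissa $X'$ of the body satisfies
\begin{equation}\label{advance}
\frac{c^2\delta}{500}\le\frac{c^2\delta}{320}-2^{-M}\delta\le X'\le\frac{c^2\delta}{160}.
\end{equation}

\noindent
{\em 7. The tail reconnects.} The tail agents see only each other. First $A'$ slides left, by at most $\eta/2$, so that $\eta=\kappa\delta^2$. Let $u=(\delta^2/\sigma)w$, a vector of height $\delta^2$. Four slants follow.
\begin{itemize}
\item We have $w^T(m_{A'}-x_{A'})=-c\kappa\delta^2/2=-5\delta^2/\sigma$, so a full slant moves $A'$ by $-5u$. Its gap becomes $-4\delta^2$, which makes it a neighbor of $B$.
\item Now $m_{A'}-x_{A'}=(0,-1/3)+O(\delta)$, so $A'$ can slant by a further $-15u$, and does so.
\item Agent $A$ still sees only $A'$, and $x_{A'}-x_A=\kappa\delta^2e-20u$. Hence $w^T(m_A-x_A)=-5\delta^2/\sigma$. A full slant moves $A$ by $-5u$ and makes it a neighbor of $B$.
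\item Like $A'$ before it, $A$ slants by a further $-15u$.
\end{itemize}
Both tail agents have been translated by $-20u$. Their gap is $-19\delta^2$, their separation is $\eta=\kappa\delta^2$, and by~\eqref{advance}
$$X'-\xi_A=X'+\delta+20c\delta^2/\sigma\in[\delta,\,1.05\,\delta].$$
Together with $0\le y\le\beta\delta/3$, this gives (a), (b) and (c) at $X'$ for every $\delta'\in[0.9\,\delta,\delta]$.

We have used $3M+10$ steps, each involving a single topic. Pairing each of them with an idle step makes the topics alternate, with $T=6M+20$.
\proofend

\subsection{Proof of escape}

\paragraph{The open set.}
Consider the configuration with $(h_B,h_D,h_E)=(0.9,0,0)$, sag $\beta\delta_0/2$, both gaps equal to $-10\delta_0^2$, and
$$\xi_C=\xi_D=\xi_E=0,\quad\xi_B=\frac{\delta_0}{10},\quad\xi_A=\frac{\delta_0}{40}-1.1\,\delta_0,\quad\xi_{A'}=\xi_A+1.5\,\kappa\delta_0^2.$$
Let $\Omega$ be a sufficiently small neighborhood of it in $\Pi^6$. Start anywhere in $\Omega$, and let $X_0\approx\delta_0/40$ be the mean abscissa of the body. At time 0, agents $C,D,E$ make a full slide, which takes them to abscissa $X_0$. At the same time $B$ slides to $X_0$, which it can do because $\xi_B>X_0$ and the tail puts $m_B$ to the left of $X_0$. At time 1, the higher tail agent slants down to the height of the other. The result is $\delta_0$-ready at $X_0$, with $h_B,h_D,h_E$ within $0.005$ of $0.9,0,0$.

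Now take any sequence that starts with $\delta_0$ and satisfies
\begin{equation}\label{scales}
0.9\,\delta_k\le\delta_{k+1}\le\delta_k,\qquad\sum_{k\ge0}\delta_k^2\le6\delta_0^2.
\end{equation}
Lemma~\ref{stride} can be applied with $\delta=\delta_0,\delta_1,\ldots$ forever, because $B$ descends by at most $186\,\delta_0^2<0.005$ in total. Stride $k$ occupies the times $2+kT\le t\le2+(k+1)T$, and at these times
\begin{equation}\label{progress}
\xi_i(t)\ge-1+\frac{c^2}{500}\sum_{j<k}\delta_j\qquad\text{for every agent }i.
\end{equation}

\paragraph{The speed.}
We use Hardy's inequality and its dual~\cite[Ch.~IX]{HLP}: for $b_j\ge0$,
$$\sum_{k\ge1}\Bigl(\frac1k\sum_{j\le k}b_j\Bigr)^2\le4\sum_{j\ge1}b_j^2,\qquad
\sum_{k\ge1}\Bigl(\sum_{j\ge k}\frac{b_j}j\Bigr)^2\le4\sum_{j\ge1}b_j^2.$$
Put $F(k)=2000\,c^{-2}f(3kT)$. As $f$ is nondecreasing, $F$ also satisfies~\eqref{test}. By the dual inequality, the decreasing sequence
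$$a_k=\sum_{j\ge k}F(j)/j^2$$
is square-summable. Moreover $a_k\ge F(k)/k$, and so $a_{k+1}=a_k-F(k)/k^2\ge(1-1/k)a_k$. Choose $k_0\ge10$ with $\sum_{k\ge k_0}a_k^2\le\delta_0^2/2$, and set
$$\delta_k=\max\{0.9^k\delta_0,\ a_{k+k_0}\}.$$
This sequence starts with $\delta_0$ and satisfies~\eqref{scales}. For $k\ge k_0$,
$$\sum_{j<k}\delta_j\ge k\,a_{k+k_0}\ge\frac{k\,F(k+k_0)}{k+k_0}\ge\frac{F(k)}2.$$
During such a stride we have $t\le3kT$, so~\eqref{progress} gives $\xi_i(t)\ge2f(t)-1\ge f(t)$.

For the converse, apply Hardy's inequality to the step lengths of agent $i$. By~\eqref{total},
$$\sum_{t\ge1}\frac{\|x_i(t)-x_i(0)\|^2}{t^2}\le4K(2)\le n^2.$$
So~\eqref{test} holds whenever $\|x_i(t)\|\ge f(t)$ for all large $t$. Theorems~\ref{dichotomy} and~\ref{escape} are proved.
\proofend

\section{Fixed Networks}

We turn to Theorem~\ref{fixed}. It is close in spirit to the theorem of G\"unt\"urk and Thao~\cite{GT} on the absolute convergence of iterated relaxed projections. We give a direct proof, since our agents move simultaneously and their inertias may tend to zero.

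Let $G$ be the final network. Throughout this section, neighbor sets are taken from $G$, so that $m_i$ is a linear function of the configuration $x\in(\R^d)^n$. We measure displacements by $|v|=\sum_i\|v_i\|$. A {\em label} is a pair $\ell=(i,P)$ with $P\in\PP$, and we put $p_\ell(x)=P(m_i(x)-x_i)$. Given a set $S$ of labels, an {\em $S$-step} is a step of~\eqref{rule} in which every agent that moves uses a label in $S$. Let $V_S$ be the sum, over $(i,P)\in S$, of the spaces of displacements of agent $i$ in the range of $P$. Define
$$\rho_S(x)=\Bigl(\Phi_G(x)-\min_{v\in V_S}\Phi_G(x+v)\Bigr)^{1/2},\qquad\pi_S(x)=\max_{\ell\in S}\|p_\ell(x)\|,$$
with $\pi_\emptyset=0$.

If we write $\Phi_G(x)=\|Hx\|^2$ with $H$ linear, then $\rho_S(x)$ is the length of the orthogonal projection of $Hx$ onto $HV_S$. So $\rho_S$ is a seminorm. It vanishes exactly when the gradient of $\Phi_G$ is orthogonal to $V_S$, that is, when $\pi_S$ vanishes. In finite dimension, seminorms with the same kernel are equivalent. As there are finitely many sets $S$, some $a\ge1$ satisfies
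$$\rho_S\le a\pi_S,\qquad\pi_S\le a\rho_S,\qquad\rho_S(v),\,\pi_S(v)\le a|v|$$
for all of them. An $S$-step $\Delta$ lowers $\rho_S^2$ and $\Phi_G$ by the same amount. By~\eqref{descent}, it never increases $\rho_S$, and when $\rho_S(x)>0$,
\begin{equation}\label{drop}
\rho_S(x)-\rho_S(x+\Delta)\ge\frac1{\rho_S(x)}\sum_i\|\Delta_i\|\,\|p_i\|.
\end{equation}
Theorem~\ref{fixed} follows from the next lemma, with $S$ the set of all labels and $r=0$.

\begin{lemma}
For each $S$ there is a constant $C_S$ with the following property. Consider any finite sequence $x(t+1)=x(t)+\Delta(t)+r(t)$, where $\Delta(t)$ is an $S$-step from $x(t)$ and $r(t)$ is arbitrary. Then
$$\sum_t|\Delta(t)|\le C_S\Bigl(\rho_S(x(0))+\sum_t|r(t)|\Bigr).$$
\end{lemma}

\proof
We use induction on $|S|$, the empty case being trivial. Let $C\ge1$ bound the constants of all proper subsets of $S$. Put $q=1/(4a^2C)$ and $\alpha=q^{|S|}/4a$. We cut the sequence into epochs. For a given epoch, let $\Lambda$ be the sum of $|\Delta(t)|+|r(t)|$, let $R$ be the sum of $|r(t)|$, and let $\Gamma$ be the value of $\rho_S$ at the start minus its value at the end.

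Suppose that an epoch starts at $x$, and write $\pi=\pi_S(x)$. If $\pi=0$, the epoch consists of a single step, in which $\Delta=0$. Otherwise, one of the $|S|$ open intervals $(q^{j+1}\pi,q^j\pi)$, for $0\le j<|S|$, contains none of the numbers $\|p_\ell(x)\|$ with $\ell\in S$. Call it $(q\theta,\theta)$. The labels with $\|p_\ell(x)\|\le q\theta$ form a proper subset $S'$ of $S$. The epoch is complete as soon as $\Lambda\ge\theta/2a$. Let $b$ be the total length of its moves with labels in $S\setminus S'$.

At the start of each step of the epoch, we have $|x(t)-x|<\theta/2a$. Hence $\rho_S(x(t))\le2a\pi$, and $\|p_\ell(x(t))\|\ge\theta/2$ for all $\ell\in S\setminus S'$. By~\eqref{drop},
$$\Gamma\ge\alpha b-aR.$$
Next, apply the induction hypothesis to $S'$, counting the other moves as part of the perturbation. Since $\rho_{S'}(x)\le aq\theta$,
$$\Lambda\le C(aq\theta+b+R)+b+R\le\frac\theta{4a}+2C(b+R).$$
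For a complete epoch, $\theta/4a\le\Lambda/2$, and therefore
$$\Lambda\le4C(b+R)\le\frac{4C}\alpha(\Gamma+aR)+4CR.$$
The resulting bound on $\Lambda$ also holds when $\pi=0$, as then $\Lambda=R$ and $\Gamma+aR\ge0$.

Over the complete epochs, the terms $\Gamma$ telescope to at most $\rho_S(x(0))$. A final incomplete epoch starting at $x$ has
$$\Lambda<\frac\pi{2a}\le\rho_S(x)\le\rho_S(x(0))+a\sum_t|r(t)|.$$
Adding up these bounds completes the induction.
\proofend

\section{Inertial Systems of Infinite Length}

It remains to prove Theorem~\ref{exponent}. Here $\PP=\{I\}$, and we again write $x_i=(\xi_i,h_i)$. We build an oscillator whose swings have length of order $\delta$ and wear down the rest of the system by only $O(\delta^2)$.

\subsection{The configuration}

Two agents lie on the horizontal axis: the oscillator $J$, with nominal position $(0,0)$, and $L$, with nominal position $(-0.8,0)$. Six more lie above the axis:
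\begin{center}
\begin{tabular}{c|c|c|l}
agent & copies & nominal position & \\ \hline
$U$ & 1 & $(0,\,1)$ & mobile\\
$F$ & 1 & $(0.4,\,0.8)$ & never moves\\
$V$ & 2 & $(0.6,\,1.8)$ & mobile\\
$Z$ & 2 & $(1.05,\,2.4)$ & never moves
\end{tabular}
\end{center}
The remaining six are their mirror images in the axis. Copies and mirror images always move simultaneously with equal inertias. Thus the symmetry is preserved, and $J$ and $L$ stay on the axis.

Fix a small absolute constant $\eps>0$. We will check that every agent stays within $\eps$ of its nominal position. Apart from edges between copies, and up to symmetry, the edges $JL$, $JF$, $UF$, $VZ$ are then always present. The pairs $JU$ and $UV$ have nominal length 1 and may switch. All other pairs have nominal length at least $\sqrt{1.04}$ and are never joined. With $\nu=(0.6,0.8)$, the vector $|N_i|(m_i-x_i)$ has the following values, up to $O(\eps)$:
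\begin{center}
\begin{tabular}{l|l}
$L$ & $(0.8,\,0)$\\
$U$, with $JU$ and $UV$ absent & $(0.4,\,-0.2)$\\
$U$, with $JU$ and $UV$ present & $(0.4,-0.2)+(0,-1)+2\nu=(1.6,\,0.4)$\\
$V$, with $UV$ present & $-\nu+2\cdot0.75\,\nu=0.5\,\nu$
\end{tabular}
\end{center}
Each of these agents can thus make any sufficiently short move in approximately the indicated direction.

Put $\mu=(\xi_L+2\xi_F)/3$ and $\omega=\xi_U-\xi_J$. We call the configuration {\em $\delta$-wound} if
$$\mu\le\xi_U-\delta,\qquad0\le\omega\le2\delta,\qquad1<h_U\le1+2\delta^2,\qquad1<\|x_V-x_U\|\le1+\delta^2.$$
In such a configuration, $JU$ and $UV$ are both absent.

\subsection{One swing}

Starting from a $\delta$-wound configuration with $\delta$ small, we perform six steps.
\begin{enumerate}
\item Agent $L$ moves right until $\mu=\xi_U-\delta$.

\item Agent $J$ makes a full move, to abscissa $(\xi_J+3\mu)/4$. This replaces $\omega$ by $(\omega+3\delta)/4$. Now $3\delta/4\le\omega\le5\delta/4$ and $\mu-\xi_J=\omega-\delta\ge-\delta/4$.

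\item Agent $U$ moves until $h_U=1-4\delta^2$. Its displacement is $\tau(2,-1)+O(\eps\delta^2)$, with $4\delta^2<\tau\le6\delta^2$. Its distance to $V$ decreases by $0.4\,\tau+O(\eps\delta^2)>\delta^2$, so $UV$ appears. The quantity $\omega$ increases by $O(\delta^2)$ and stays below $2\delta$, so $JU$ appears too.

\item Agent $J$, which now has six neighbors counting itself, makes a full move. It travels to the right by
\begin{equation}\label{swing}
\frac{3(\mu-\xi_J)+2\omega}6\ge\frac{-3\delta/4+3\delta/2}6=\frac\delta8.
\end{equation}
Its new abscissa is a convex combination of $\xi_J$, $\mu$ and $\xi_U$. So $\omega$ decreases but stays nonnegative, and $JU$ is still present.

\item Agent $U$ moves until $h_U=1+\delta^2$, which removes $JU$. Its displacement is $5\delta^2(4,1)+O(\eps\delta^2)$. This brings it closer to $V$, by $O(\delta^2)$, so $UV$ is still present.

\item The copies of $V$ move by $O(\delta^2)$, in direction $\nu+O(\eps)$, until $\|x_V-x_U\|=1+\delta^2/2$.
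\end{enumerate}
Agent $U$ has only moved to the right, so at the end $\mu\le\xi_U-\delta$ and $0\le\omega\le5\delta/4+O(\delta^2)\le1.8\,\delta$. The configuration is therefore $\delta'$-wound for every $\delta'\in[0.9\,\delta,\delta]$.

Now take
$$\delta_k=\frac1{\sqrt{k+k_0}\,\log(k+k_0)},$$
with $k_0$ large enough that $\delta_{k+1}\ge0.9\,\delta_k$. Start with
$$x_J=(0,0),\quad x_L=(-0.8-3\delta_0,\,0),\quad x_U=(0,\,1+\delta_0^2),\quad x_V=x_U+(1+\delta_0^2)\nu,$$
which is $\delta_0$-wound, and perform swings at scales $\delta_0,\delta_1,\ldots$ in turn. Agents $U$ and $V$ move by $O(\sum_k\delta_k^2)$ in total. The values of $\xi_J$ and $\mu$ stay within $O(\delta_0+\sum_k\delta_k^2)$ of $\xi_U$. For $k_0$ large, all agents thus remain within $\eps$ of their nominal positions, as promised. By~\eqref{swing},
$$K(s)\ge\sum_{k\ge0}(\delta_k/8)^s=\infty\qquad\text{for every }0<s<2,$$
which is Theorem~\ref{exponent}.
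\proofend

\end{document}
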